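# A Short Algebraic Convergence Proof for Hybrid Alternating Extra-Gradient and Newton's Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Yang stated that every bounded sequence generated by their tensor decomposition methods HAEN and HRAEN converges to a stationary point. This statement is false as printed. We correct it and give a short proof of the corrected theorem that quotes neither an abstract convergence theorem nor the Łojasiewicz inequality. The key is a trace computation showing that the reciprocal of a nonzero polynomial $f$ is a polynomial in $\boldsymbol x$ and $\nabla f/f$. Two examples show that neither of our two corrections can be omitted.

**Key words:** *alternating least-squares, extra-gradient, global convergence, Łojasiewicz inequality, Noether normalization*

**Mathematics Subject Classification:** *15A69, 65K05, 90C26*

## 1 Introduction

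This paper concerns the convergence of two alternating methods for the canonical polyadic approximation of a tensor $\mathscr A\in\mathbb R^{n_1\times\cdots\times n_d}$, that is, for the problem

$$\min_{\boldsymbol X}\ F(\boldsymbol X)=\frac12\Big\|\mathscr A-\sum_{s=1}^R\boldsymbol x_{1,s}\circ\cdots\circ\boldsymbol x_{d,s}\Big\|^2. \tag{1.1}$$

The methods, HAEN and HRAEN, were introduced by Zhang and Yang [17] as variants of alternating least-squares (ALS) [7] and its regularized form (RALS). Their main result [17, Theorem 5.8] asserts that bounded iterates converge to a stationary point whenever the step-sizes lie in the ranges (3.2) below.

**That assertion cannot be proved as printed, because it is false for both methods** (Example 6.1). We prove it with two corrections. First, the bound on the Newton step-size uses the smallest positive eigenvalue of the partial Hessian instead of the largest. For HRAEN nothing else changes. Second, for HAEN the positive eigenvalues are required to stay away from zero. Example 6.2 shows that this requirement cannot be dropped.

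Convergence proofs for such methods usually follow Absil, Mahony and Andrews [1] and Attouch and Bolte [2]. Xu and Yin [16] treated block coordinate descent in this way, and Wang, Navasca and Kindermann [15] treated RALS. The shortest treatment we know is that of Uschmajew [13], who quotes the convergence theorem of [1]; for unregularized ALS of higher rank he also assumes a lower eigenvalue bound. These proofs start from the local Łojasiewicz gradient inequality. They then either trap the iterates near an accumulation point, as in [1, 17], or make the inequality uniform on the set of accumulation points, as in [4, 15].

The deep part of these arguments is the gradient inequality itself. Its proofs use semianalytic or subanalytic geometry [3, 10, 14], resolution of singularities [6], or integral dependence and normalized blowing-up [9]. Closest to our approach is Denkowski's argument [5], which follows Płoski [11] in using a characteristic polynomial. It treats isolated complex critical points and relies on Puiseux parametrizations.

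We replace both the geometry and the analysis of accumulation points by one identity, $1/f=P(\boldsymbol x,\nabla f/f)$, proved from textbook algebra. It gives the gradient inequality on a whole bounded set at once, after which convergence is a telescoping sum. The identity is an algebraic form of a classical inequality, and we claim no novelty for it as a fact. It reflects the familiar principle that a logarithmic derivative has a pole at every zero, and traces are a known way to detect such poles [12]. We do not know an earlier source for the proof given here. The estimates over one sweep and the telescoping step are standard [1, 2, 13].

Sect. 2 fixes notation, and Sect. 3 recalls the methods. Sect. 4 analyzes one block update, and Sect. 5 proves convergence. The counterexamples, which the proof does not use, are in Sect. 6. Sect. 7 concludes.

## 2 Preliminary

All norms of vectors, matrices, tensors and tuples are Euclidean (Frobenius) norms. The symbol $\circ$ denotes the outer product, $\odot$ the Khatri-Rao product, and $\dagger$ the Moore-Penrose pseudoinverse.

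**Model description.** Write $X_i=(\boldsymbol x_{i,1},\dots,\boldsymbol x_{i,R})$ and $\boldsymbol X=(X_1,\dots,X_d)$. The function $F$ is a polynomial in $\boldsymbol X$. As a function of the single block $X=X_i$, it equals $\frac12\|A_{(i)}-XM^\top\|^2$, where $A_{(i)}$ is the mode-$i$ unfolding of $\mathscr A$ and

$$M=X_d\odot\cdots\odot X_{i+1}\odot X_{i-1}\odot\cdots\odot X_1.$$

The partial gradient and the partial Hessian are

$$G=(XM^\top-A_{(i)})M,\qquad H=M^\top M. \tag{2.1}$$

We write $\lambda_{\max}$ for the largest eigenvalue of $H$ and, if $H\ne0$, $\lambda_+$ for its smallest positive eigenvalue.

**Algebraic tools.** Besides calculus and linear algebra, the convergence proof uses two facts.

* *Noether normalization* [8, Ch. VIII, §2]. A finitely generated $\mathbb R$-algebra that is a domain of transcendence degree $n$ is a finitely generated module over a subring $\mathbb R[t_1,\dots,t_n]$, with $t_1,\dots,t_n$ algebraically independent.
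* A finitely generated torsion-free module over a principal ideal domain has a basis [8, Ch. III, §7].

## 3 The Methods

Fix $\alpha\ge0$. A sweep passes from $\boldsymbol X^{(k)}$ to $\boldsymbol X^{(k+1)}$ by updating the blocks $i=1,\dots,d$ in turn. Let $X=X_i^{(k)}$, and evaluate (2.1) at the intermediate iterate $(X_{<i}^{(k+1)},X_{\ge i}^{(k)})$. The subproblem has the objective

$$g(Y)=\tfrac12\|A_{(i)}-YM^\top\|^2+\tfrac\alpha2\|Y-X\|^2,$$

and the new block $X^+=X_i^{(k+1)}$ is defined as follows.

**HAEN ($\alpha=0$) and HRAEN ($\alpha>0$)**

$$\bar X=X-\beta G,\qquad X^+=X-\omega\nabla g(\bar X)(H+\alpha I)^\dagger .$$

The step-sizes $\beta,\omega$ may depend on $i$ and $k$, as do $G$ and $H$. Since $g$ is quadratic and $\nabla g(X)=G$,

$$\Delta:=X^+-X=-\omega G\big(I-\beta(H+\alpha I)\big)(H+\alpha I)^\dagger. \tag{3.1}$$

The ranges printed in [17, Theorems 5.7 and 5.8] are, for a fixed $\epsilon_1>0$,

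$$\epsilon_1\le\beta\le\frac1{\lambda_{\max}+\alpha}-\epsilon_1,\qquad \epsilon_1\le\omega\le\frac2{1-\beta\lambda_{\max}}-\epsilon_1. \tag{3.2}$$

We assume instead that, for a fixed $\epsilon>0$ and every positive eigenvalue $\lambda$ of $H$,

$$\epsilon\le p(\lambda)\le\frac2{\lambda+\epsilon},\qquad\text{where } p(\lambda):=\omega\Big(\frac1{\lambda+\alpha}-\beta\Big). \tag{3.3}$$

This is the usual step-size rule for gradient descent, imposed in each eigendirection. Proposition 4.2 shows that it contains the corrected form of (3.2).

## 4 One-Step Descent Property

One computation covers both methods, whether or not $H$ is singular.

**Proposition 4.1.** *Under* (3.3), *the update* (3.1) *decreases $F$ by at least $\frac\epsilon2\|\Delta\|^2$, and $\|G\|\le\epsilon^{-1}\|\Delta\|$.*

*Proof.* Let $\boldsymbol v_j$ be an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_j$. If $\lambda_j=0$, then $M\boldsymbol v_j=0$, so $G\boldsymbol v_j=\Delta\boldsymbol v_j=0$. Otherwise $\Delta\boldsymbol v_j=-p(\lambda_j)G\boldsymbol v_j$. Hence $\|\Delta\|\ge\epsilon\|G\|$, and the decrease of $F$ is

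$$-\langle G,\Delta\rangle-\frac12\langle\Delta H,\Delta\rangle=\sum_{\lambda_j>0}\Big(\frac1{p(\lambda_j)}-\frac{\lambda_j}2\Big)\|\Delta\boldsymbol v_j\|^2\ge\frac\epsilon2\|\Delta\|^2.\qquad\square$$

**Proposition 4.2.** *Let $H\neq0$ and $\epsilon_1,\gamma>0$. If $\lambda_++\alpha\ge\gamma$ and*

$$0\le\beta\le\frac1{\lambda_{\max}+\alpha}-\epsilon_1,\qquad \epsilon_1\le\omega\le\frac2{1-\beta(\lambda_++\alpha)}-\epsilon_1, \tag{4.1}$$

*then* (3.3) *holds with $\epsilon=\epsilon_1^2\min\{1,\gamma^2/2\}$.*

*Proof.* Let $\lambda$ be a positive eigenvalue, and put $\mu=\lambda+\alpha\ge\gamma$. Then $1/\mu-\beta\ge\epsilon_1$ and $\epsilon_1\le\omega\le2/(1-\beta\mu)-\epsilon_1$. Therefore

$$\epsilon\le\epsilon_1^2\le p(\lambda)\le\frac2\mu-\epsilon_1^2\le\frac2\mu-\frac{2\epsilon}{\mu^2}\le\frac2{\mu+\epsilon}\le\frac2{\lambda+\epsilon}.\qquad\square$$

**Remark 4.3.** The proof of [17, Proposition 4.2] needs $\omega(1-\beta\lambda)<2$ for every positive eigenvalue $\lambda$. The most restrictive of these is $\lambda_+$, not $\lambda_{\max}$. Moreover, [17, Lemma 5.2] takes the descent constant to be independent of $k$, which does not follow for HAEN when $\lambda_+\to0$. These are the reasons for our two corrections.

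## 5 Convergence Analysis

We prove the algebraic identity in Lemma 5.1 and read off the gradient inequality in Lemma 5.2. Together with Proposition 4.1, this gives global convergence in Theorem 5.3.

**Lemma 5.1.** *For every nonzero $f\in\mathbb R[x_1,\dots,x_n]$ there is a real polynomial $P$ in $2n$ variables such that*

$$\frac1f=P\Big(\boldsymbol x,\frac{\nabla f}f\Big). \tag{5.1}$$

*Proof.* Put $u_i=(\partial_if)/f$ and $S=\mathbb R[x_1,\dots,x_n,u_1,\dots,u_n]\subset\mathbb R(\boldsymbol x)$. We must show that $1/f\in S$. By Noether normalization, $S$ is a finitely generated module over a polynomial subring $B=\mathbb R[t_1,\dots,t_n]$. Its span $KS$ over the field $K=\mathbb R(t_1,\dots,t_n)$ is therefore finite-dimensional. Multiplication by $f$ is an injective $K$-linear map of $KS$ to itself. Let $\chi$ be its characteristic polynomial and $D\ne0$ its determinant.

Fix $j$. Let $B_j\subset K$ be the ring of polynomials in $t_j$ whose coefficients are rational functions of the other $t_l$. This is a principal ideal domain, so the module $B_jS$ has a basis, which is also a $K$-basis of $KS$. In this basis, multiplication by any $a\in S$ has a matrix $[a]$ with entries in $B_j$. In particular, $D$ and all coefficients of $\chi$ lie in $B_j$. The matrices $[a]$ commute, and $[f]=f([x_1],\dots,[x_n])$.

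Let a prime denote $\partial/\partial t_j$, applied entrywise. Jacobi's formula for the derivative of a determinant gives

$$\frac{D'}D=\operatorname{tr}\big([f]^{-1}[f]'\big)=\sum_{i=1}^n\operatorname{tr}\big([f]^{-1}[\partial_if]\,[x_i]'\big)=\sum_{i=1}^n\operatorname{tr}\big([u_i]\,[x_i]'\big)\in B_j.$$

For the second equality, apply the product rule to each monomial of $f$. Cyclicity of the trace moves the differentiated factor to the end, and the remaining factors commute. Thus $D$, a polynomial in $t_j$, divides its own derivative. Comparing degrees gives $D'=0$.

Neither $D$ nor $\chi$ depends on the basis, and $j$ was arbitrary. Hence $D$ is a nonzero real number. The coefficients of $\chi$ lie in $B$, since their reduced denominators involve no $t_j$. The Cayley-Hamilton identity $\chi(f)=0$ now reads $fh=\pm D$ with $h\in B[f]\subset S$. So $1/f\in S$. $\square$

**Lemma 5.2.** *Let $f$ be a real polynomial and $\Omega\subset\mathbb R^n$ a bounded set. There are $C>0$ and an integer $N\ge2$ such that*

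$$|f|^{1-1/N}\le C\|\nabla f\|\quad\text{at all points of }\Omega\text{ where }|f|<C^{-N}. \tag{5.2}$$

*Proof.* Only points with $f\ne0$ need attention. Take $N\ge\max\{2,\deg P\}$. By (5.1) there is $C>0$ such that, at all such points of $\Omega$,

$$\frac1{|f|}\le C^N\max\Big\{1,\frac{\|\nabla f\|}{|f|}\Big\}^N.$$

If $|f|<C^{-N}$, the maximum cannot equal $1$, and (5.2) follows. $\square$

**Theorem 5.3** (Global convergence of HAEN and HRAEN)**.** *Let $\{\boldsymbol X^{(k)}\}$ be a bounded sequence generated by either method, and suppose that* (3.3) *holds at every update with the same $\epsilon>0$. Then the sequence has finite length and converges to a stationary point of $F$.*

*In particular, suppose that* (4.1) *holds with a fixed $\epsilon_1>0$ at all updates with $H\ne0$. Then the conclusion holds for every bounded HRAEN sequence, and for every bounded HAEN sequence with $\inf\lambda_+>0$.*

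*Proof.* Put $s_k=\|\boldsymbol X^{(k+1)}-\boldsymbol X^{(k)}\|$. Let $L$ be a Lipschitz constant of $\nabla F$ on a ball containing all intermediate iterates. Those of sweep $k$ lie within $s_k$ of $\boldsymbol X^{(k)}$. Summing Proposition 4.1 over the blocks therefore gives

$$F(\boldsymbol X^{(k)})-F(\boldsymbol X^{(k+1)})\ge\frac\epsilon2s_k^2,\qquad\|\nabla F(\boldsymbol X^{(k)})\|\le bs_k, \tag{5.3}$$

with $b=d(\epsilon^{-1}+L)$. So $F(\boldsymbol X^{(k)})$ decreases to some $F^*\ge0$.

Apply Lemma 5.2 to $f=F-F^*$ on the set of iterates, and put $r_k=f(\boldsymbol X^{(k)})^{1/N}$. Then $r_k$ decreases to $0$. For all large $k$ we have $r_k^{N-1}\le Cbs_k$, and hence

$$\frac\epsilon2s_k^2\le r_k^N-r_{k+1}^N\le Nr_k^{N-1}(r_k-r_{k+1})\le NCb\,s_k(r_k-r_{k+1}).$$

With $c=2NCb/\epsilon$, this yields

$$s_k\le c(r_k-r_{k+1}), \tag{5.4}$$

which is also true when $s_k=0$. Thus $\sum s_k<\infty$, and the sequence converges. Its limit is stationary by (5.3). The last assertion follows from Proposition 4.2, with $\gamma=\alpha$ for HRAEN. $\square$

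**Remark 5.4.** The printed ranges (3.2) imply $p(\lambda)\ge\epsilon_1^2$, and the upper bound in (3.3) was used only for the first inequality in (5.3). So our proof also gives the conclusion of [17, Theorem 5.8], under its printed hypotheses, for every run along which the sufficient decrease claimed in [17, Lemma 5.2] actually holds.

**Remark 5.5.** A reader who prefers to quote the local Łojasiewicz inequality, as [17] does, can skip Lemmas 5.1 and 5.2. That inequality gives (5.4) whenever $\boldsymbol X^{(k)}$ is within some distance $\delta$ of a fixed accumulation point $\boldsymbol X^*$. Hence $\|\boldsymbol X^{(k)}-\boldsymbol X^*\|+cr_k$ cannot increase once it is below $\delta$. It has a subsequence tending to zero, so it tends to zero. This is a condensed form of the trapping argument of [1].

## 6 Counterexamples

The first example refutes [17, Theorems 5.7 and 5.8] for both methods. It also shows that the upper bound in (3.3) cannot be relaxed to $2/\lambda$.

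**Example 6.1** ($2\times2\times2$, $R=2$)**.** Let $0\le\alpha\le1$ and

$$\mathscr A=8\,\boldsymbol e_1\circ\boldsymbol e_1\circ\boldsymbol e_1,\qquad\beta=\frac1{20},\qquad\omega=\frac{40(1+\alpha)}{19-\alpha}.$$

Start from $X_i=\operatorname{diag}(2,z_i)$ with $z_i=\pm1$ for $i=1,2,3$. At every such point, block $i$ has $H=\operatorname{diag}(16,1)$ and $G=\operatorname{diag}(0,z_i)$. Since $2<\omega<5$ and $2/(1-16\beta)=10$, the ranges (3.2) hold with $\epsilon_1=1/200$.

However, $p(1)=2$, so each update replaces $z_i$ by $-z_i$. The sequence has period two, and neither accumulation point is stationary.

The second example, of order $d=2$, shows that correcting the step-size range is not enough for HAEN.

**Example 6.2** ($2\times2$, $R=2$)**.** Let $\mathscr A=A=\operatorname{diag}(1,0)$, $\alpha=0$ and $\beta=2/3$. Take $\omega=1$ in the first block and $\omega=2/5$ in the second. We construct a bounded, nonconvergent run satisfying both (3.2) and (4.1).

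Write $D_\sigma=\operatorname{diag}(1,\sigma)$ and $J=D_{-1}$. If $X_1=D_\sigma U$ and $X_2=D_\tau V$ are invertible, then (3.1) gives $X_1^+=D_\sigma\Psi_\omega(U,V,\tau)$, where

$$\Psi_\omega(U,V,\tau)=(1-\omega)U+\omega AV^{-\top}+\tfrac23\omega(UV^\top-A)D_\tau^2V.$$

The second block obeys the same formula with the roles exchanged. The map $\Psi_\omega$ is smooth also at $\tau=0$, and $\Psi_\omega(UJ,VJ,\tau)=\Psi_\omega(U,V,\tau)J$. For

$$U_*=\begin{bmatrix}1&0\\-2&1\end{bmatrix},\qquad V_*=\begin{bmatrix}1&1/2\\0&1\end{bmatrix},$$

direct substitution gives

$$\Psi_1(U_*,V_*,0)=D_{1/2}U_*J,\qquad\Psi_{2/5}(V_*,U_*J,0)=D_{-3/5}V_*J. \tag{6.1}$$

We seek a run of the form

$$X_1^{(k)}=D_{\sigma_k}U_kJ^k,\qquad X_2^{(k)}=D_{\tau_k}V_kJ^k,\qquad\sigma_k=\delta\,2^{-k},\quad\tau_k=\delta(-3/5)^k.$$

In these variables HAEN reads

$$U_{k+1}=D_2\Psi_1(U_k,V_k,\tau_k)J,\qquad V_{k+1}=D_{-5/3}\Psi_{2/5}(V_k,U_{k+1}J,\sigma_k/2)J.$$

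With $w_k=(U_k-U_*,V_k-V_*)$, this is a recursion $w_{k+1}=\Phi(w_k,\sigma_k,\tau_k)$. The map $\Phi$ is smooth near the origin, and $\Phi(0)=0$ by (6.1).

We find a decaying solution by the classical Lyapunov-Perron method. Let $T=\partial_w\Phi(0)$, and choose $q\in(3/5,1)$ different from the moduli of the eigenvalues of $T$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the moduli below and above $q$. Let $E$ be the Banach space of sequences with finite norm $\sup_{k\ge0}q^{-k}\|w_k\|$. The map

$$(w,\delta)\mapsto\big(w_{k+1}-\Phi(w_k,\sigma_k,\tau_k)\big)_{k\ge0}$$

is $C^1$ from a neighborhood of the origin in $E\times\mathbb R$ to $E$. Its $w$-derivative at the origin is $w\mapsto(w_{k+1}-Tw_k)_k$, which has the bounded right inverse

$$(Qy)_k=\sum_{0\le j<k}T^{k-1-j}\Pi_-y_j-\sum_{j\ge k}T^{k-1-j}\Pi_+y_j.$$

Here negative powers are taken on the range of $\Pi_+$. Substituting $w=Qy$ and applying the implicit function theorem gives a solution $w\in E$ for every small $\delta$, with $\|w\|_E\to0$ as $\delta\to0$.

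For small $\delta\ne0$ all factors are invertible, so this solution is a bounded HAEN run. The values of $\lambda_{\max}$ in the two blocks stay uniformly close to $5/4$ and $1$. Hence (3.2) and (4.1) hold with $\epsilon_1=1/10$. Yet the $(1,2)$ entry of $X_2^{(k)}$ is $(-1)^k(\frac12+o(1))$, so the run does not converge.

## 7 Concluding Remarks

The global convergence theorem for HAEN and HRAEN fails under its printed hypotheses and holds under (3.3). The proof consists of an eigenvector computation, a trace identity and a telescoping sum. Beyond (5.3), it uses only that $F$ is a polynomial and that the iterates are bounded, so it also applies to other descent methods for polynomial objectives. Lemma 5.1 does not cover general analytic functions, and we have not estimated the exponent $N$, which governs the resulting bound on the rate of convergence.
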